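# How much excitation does output-error identification need? A dichotomy for hierarchical polynomial model structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias-corrected least squares identifies polynomial output-error systems from bounded trajectories when the smallest eigenvalue $\lambda_N$ of the noise-free Gram matrix grows linearly in the record length $N$. We ask how slowly $\lambda_N$ may grow. For bounded signals, white Gaussian noise and a rich input, hierarchical model structures (those containing the nonconstant divisors of their monomials) fall into two classes. If the model is affine in the past outputs, $\lambda_N/\log N\to\infty$ suffices. Otherwise, a known nondecreasing lower bound $\rho_N$ on the growth of $\lambda_N$ permits consistent estimation for all trajectories obeying it if and only if $\sum_N(\rho_N/N)^2=\infty$. In this second class, with known noise variance, bias correction attains the minimax error $\sqrt N/\lambda_N$ for excitation of order between $\sqrt N$ and $N/\log N$. A separate four-term example with a designed input shows that the obstruction can survive the removal of any null set of initial conditions.

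*Key words:* Bias-corrected least squares, output-error models, weak excitation, minimax bounds, homoclinic trajectories.

## 1 Introduction

Identification without persistent excitation is well understood when the regressors are measured exactly. By the theorem of Lai and Wei [9], *least squares* (LS) with bounded regressors is consistent as soon as the smallest eigenvalue $\lambda_N$ of the Gram matrix outgrows $\log N$. In static *errors-in-variables* (EIV) regression, every sample brings new unknowns, and the classical conditions for total least squares ask $\lambda_N$ to outgrow $\sqrt N$ [2,16]. *Nonlinear output-error* (NOE) models have features of both problems. Their regressors are noisy, but finitely many parameters and initial values determine the whole noise-free record.

Piga and Tóth [14] construct a bias-corrected LS estimate for polynomial NOE systems. Their proof needs a bounded output but no stability. Its invertibility assumption, however, forces $\lambda_N$ to grow linearly. Linear growth is also assumed in the theory of adjusted LS reviewed in [18]. Bias correction has been extended to continuous time [8], and maximum likelihood has been studied for stationary chaotic systems [13]. We know of no necessary and sufficient excitation condition for the systems of [14]. Since bias correction ignores the dynamic link between successive regressors, one might expect a better method to need far less than $\sqrt N$.

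In this paper, we decide for which hierarchical structures this expectation is right, assuming bounded signals, white Gaussian noise and a rich input. It is right when the model is affine in the past outputs. In every other case, a weighted bias correction already reaches the exact worst-case threshold, which lies at $\sqrt N$ up to logarithmic factors.

The positive results adapt familiar tools, and the main contribution is the converse. We show that any product of two past outputs, together with linear terms, generates trajectories that excite every monomial of the model through bursts too rare to be located. Lalley [10] used homoclinic orbits to obstruct the recovery of the state, whereas here they obstruct the recovery of the parameters. The statistical mechanism is that of sparse detection [5] and of coins tossed at hidden renewal times [4,11], where a square-summability test also arises.

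Section 2 states the problem and the dichotomy. The estimates are given in Section 3 and the lower bounds in Section 4. Section 5 presents an example with typical initial conditions.

## 2 Problem description

The data come from the NOE system

$$x(t)=\varphi_{\rm o}^\top(t)\theta_{\rm o}\quad(t\ge1),\qquad y(t)=x(t)+e(t)\quad(t\ge1-n).\tag{1}$$

The entries of $\varphi_{\rm o}(t)\in\mathbb R^{n_\theta}$ are distinct monomials in $x(t-1),\dots,x(t-n)$ and $u(t),\dots,u(t-n_{\rm b})$, where $n$ is the largest output lag that occurs. The list of these monomials is the *structure*. The input $u$ is a known bounded sequence, and $e$ is white Gaussian noise with zero mean and variance $\sigma^2>0$. The vector $\theta_{\rm o}$ and the initial values of $x$ are unknown, and $y$ is observed up to time $N$.

The excitation is measured by

$$R_N=\sum_{t=1}^N\varphi_{\rm o}(t)\varphi_{\rm o}^\top(t),\qquad\lambda_N=\lambda_{\min}(R_N).$$

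An *envelope* is a nondecreasing sequence with $0<\rho_N\le N$. For a given structure and input, it is *sufficient* if some estimator converges in probability to $\theta_{\rm o}$ for all parameters and initial values such that

$$\sup_t|x(t)|<\infty,\qquad\liminf_{N\to\infty}\lambda_N/\rho_N>0.\tag{2}$$

The estimator may depend on $\rho$, $u$ and $\sigma^2$.

A structure is *output-affine* if each monomial has degree at most one in the outputs. It is *hierarchical* if it contains every nonconstant divisor of each of its monomials. The model fitted in [14, Section 5] is hierarchical.

Let $\upsilon(t)$ collect the distinct input factors of the monomials, the factor of a pure output monomial being $1$. The input is *rich* if it satisfies the following condition.

**C1** There is $c_u>0$ such that $\sum_{t=s+1}^{s+L}\upsilon(t)\upsilon^\top(t)\succeq c_uLI$ whenever $s\ge0$ and $L\ge c_u^{-1}\log(s+2)$.

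A periodic input is rich if this matrix is nonsingular over one period. A bounded i.i.d. input with a density is rich w.p. 1, by Hoeffding's inequality and the Borel–Cantelli lemma.

**Theorem 1**

(a) For an output-affine structure, every envelope with $\rho_N/\log N\to\infty$ is sufficient.

(b) For a hierarchical structure that is not output-affine, and a rich input, an envelope is sufficient if and only if

$$\sum_{N=1}^\infty\left(\frac{\rho_N}{N}\right)^2=\infty.\tag{3}$$

In case (b), growth like $\sqrt{N/\log N}$ is thus sufficient, while growth like $\sqrt N/\log N$ is not. Below, $c$ and $C$ are positive constants that may change from line to line.

## 3 Consistent estimates under weak excitation

For output-affine structures, we use the simulation error. Let $x_\vartheta$ be the simulated output, where $\vartheta$ collects the parameters and the initial values. Choose $\hat\vartheta_N$ measurably so that $\sum_{t\le N}(y(t)-x_\vartheta(t))^2$ is within $1$ of its infimum, and let $\hat\theta_N$ be its parameter part.

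**Property 1** If the structure is output-affine and $\lambda_N/\log N\to\infty$, then $\|\hat\theta_N-\theta_{\rm o}\|=O(\sqrt{\log N/\lambda_N})$ w.p. 1.

*Proof:* See Appendix 7.1. ■

For a general structure, regard $\chi_t=[x(t)\ \ \varphi_{\rm o}^\top(t)]^\top$ as a polynomial in $x(t),\dots,x(t-n)$. Let $T_\tau=\exp(\tau\nabla^2/2)$ act on polynomials in these variables. For $\tau\ge0$, it averages over Gaussian noise of variance $\tau$. Given weights $w_t\ge0$, define

$$\hat M(s)=\sum_{t=1}^Nw_t\,T_{-s}[\chi_t\chi_t^\top]\big(y(t),\dots,y(t-n)\big)=\begin{bmatrix}*&\hat f^\top(s)\\ \hat f(s)&\hat G(s)\end{bmatrix}.\tag{4}$$

Unit weights and known variance give the corrected LS estimate

$$\hat\theta_{\rm CLS}=\hat G(\sigma^2)^{-1}\hat f(\sigma^2).\tag{5}$$

**Remark 1** For a hierarchical structure containing the constant, (5) equals the estimate (17) of [14]. In that case $T_{\sigma^2}\varphi_{\rm o}=U\varphi_{\rm o}$ for a constant invertible matrix $U$. Since unbiased polynomial estimates are unique, the normal equations of [14] are those of (5) multiplied by $U$. ■

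The following version discounts late samples and does not use $\sigma^2$. Put $A_N=\sum_{m\le N}(\rho_m/m)^2$.

**Algorithm 1 [Weighted bias-corrected estimate]**

Run these steps whenever $A_N$ first reaches one of the levels $2,4,8,\dots$, and hold the estimate between updates.

**A1.1** Form (4) with $w_t=\sum_{m=t}^N\rho_m/m^2$.

**A1.2** Set $\hat s=\inf\{s\ge0:\lambda_{\min}(\hat M(s))\le-A_N^{3/4}\}$.

**A1.3** Return $\hat G(\hat s)^{-1}\hat f(\hat s)$, or $0$ if this is undefined. ■

Step A1.2 is the smallest-root rule of adjusted LS [18], with a negative margin added.

**Property 2** For any structure, if (2) and (3) hold, the estimate of Algorithm 1 converges to $\theta_{\rm o}$ w.p. 1.

*Proof:* See Appendix 7.2. ■

## 4 Lower bounds for nonlinear structures

Throughout this section, the hypotheses of Theorem 1(b) hold. The structure then contains a product $x(t-i)x(t-j)$ with $i\le j$, and the terms $x(t-k)$ for $k\in K=\{i,j,n\}$. It therefore contains the system

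$$z(t)=\sum_{k\in K}a_kz(t-k)-8z(t-i)z(t-j).\tag{6}$$

If $z$ solves (6) and $\beta\in[1,2]$, then $\beta z$ solves the same equation with $8/\beta$ in place of $8$. We will show that $\beta$ is hard to estimate.

Let $q=\gcd K$. Given $L_0$, call $S\subset\mathbb Z$ *admissible* if distinct elements that are congruent modulo $q$ differ by at least $L_0$. The *window* of $z$ at time $t$ is $(z(t-1),\dots,z(t-n))$.

**Property 3** There are real $a_k$, an integer $L_0$, and uniformly bounded solutions $z_S:\mathbb Z\to\mathbb R$ of (6), indexed by the admissible sets, such that:

(i) $z_\emptyset=0$ and $z_{S+1}(t+1)=z_S(t)$;

(ii) $|z_S(t)-z_{S'}(t)|\le Ce^{-cr}$ if $S$ and $S'$ agree on $[t-r,t+r]$;

(iii) no nonzero polynomial vanishes on all windows of all the $z_S$.

*Proof:* See Appendices 7.3 and 7.4. ■

Let $d$ be the largest degree in the structure. By (iii), polynomials of degree at most $d$ are determined by their values at finitely many windows, and this persists under small perturbations of those windows. Cut long finite pieces out of the corresponding sets $S$ and place them far apart. By (i) and (ii), this gives an admissible $B\subset[1,\ell]$ such that the windows of $b=z_B$ at times $1,\dots,\ell$ determine these polynomials. We call $b$ a *burst*. It decays exponentially in both directions.

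Take successive disjoint blocks $(t_k,t_k+3L_k]$ with $t_k\ge0$ and

$$L_k\ge C_0\log(t_k+3L_k),\tag{7}$$

where $C_0$ is a large constant. Independently for each block, leave it empty with probability $1/2$. Otherwise, place $s_k+B$ in it, with $s_k$ uniform on the integers in $(t_k+L_k,t_k+2L_k]$. The union $S$ of the placed sets is admissible. Define $\tilde z(t)=b(t-s_k)$ on each occupied block and $\tilde z(t)=0$ elsewhere.

**Property 4** Let $x=\beta z_S$ with $\beta\in[1,2]$, and put $\Delta=\sum_ke^{-cL_k}$.

(i) $\sum_t|z_S(t)-\tilde z(t)|\le C\Delta$.

(ii) There are events $E_m$ of probability at least $1-C/m$ on which $\lambda_N\ge cm-C\Delta$ whenever $[1,N]$ contains the first $m$ blocks. With infinitely many blocks, $E_m$ holds for all large $m$ w.p. 1.

(iii) For $\beta'\in[1,2]$, the laws of $\beta\tilde z+e$ and $\beta'\tilde z+e$ on block $k$ are equivalent, with squared Hellinger distance at most $C(\beta-\beta')^2/L_k$.

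*Proof:* See Appendix 7.5. ■

*Proof of Theorem 1:* Properties 1 and 2 give (a) and the sufficiency in (b). Suppose that (3) fails. Put $m_r=\lceil\rho_{2^{r+2}}\rceil$. Monotonicity of $\rho$ gives $\sum_rm_r^22^{-r}<\infty$.

For every large $r$, place $m_r$ blocks with $L=\lfloor2^r/(3m_r)\rfloor$ in $(2^r,2^{r+1}]$. Then $L\ge c2^{r/2}$, so (7) holds. Also $\sum_k1/L_k<\infty$, and hence $\Delta<\infty$. If $2^{r+1}\le N<2^{r+2}$, at least $\rho_N$ blocks lie in $[1,N]$. By Property 4(ii), both $z_S$ and $2z_S$ satisfy (2) w.p. 1.

Kakutani's theorem [6] states that products of equivalent laws are equivalent when the squared Hellinger distances are summable. Thus $\tilde z+e$ and $2\tilde z+e$ have equivalent laws. Given $S$, replacing $\tilde z$ by $z_S$ is a square-summable shift of Gaussian noise, which preserves null sets. Hence $z_S+e$ and $2z_S+e$ have equivalent laws.

An estimator consistent under (2) would converge in probability under both laws, by dominated convergence. Its two limits would differ, which equivalence forbids. ■

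The same construction gives the finite-sample rate. Let $\mathcal C(N,\lambda)$ be the set of parameters and initial values with $\|\theta_{\rm o}\|\le M_0$, $\max_{t\le N}|x(t)|\le M_0$ and $\lambda_N\ge\lambda$. Here $M_0$ is fixed and large enough to cover the systems above.

**Property 5** Under the hypotheses of Theorem 1(b), with $\sigma^2$ known, there are $c,C$ independent of $N\ge2$ and $\lambda$ such that:

(i) if $\lambda\ge C\sqrt N$, then $\|\hat\theta_{\rm CLS}-\theta_{\rm o}\|\le C\sqrt N/\lambda$ with probability at least $0.9$ throughout $\mathcal C(N,\lambda)$;

(ii) if $C\le\lambda\le cN/\log N$, every estimator has error at least $c\min\{1,\sqrt N/\lambda\}$ with probability at least $1/4$ somewhere in $\mathcal C(N,\lambda)$.

*Proof:* See Appendix 7.6. ■

With exactly measured regressors, the error would be of order $\lambda^{-1/2}$. In the range common to (i) and (ii), the extra factor $\sqrt{N/\lambda}$ paid by bias correction is therefore unavoidable in the worst case.

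## 5 An example with typical initial conditions

The systems of Section 4 ignore their input and start from specially chosen states. Neither feature is essential to the phenomenon.

### 5.1 Setup

Let $\alpha=\sigma/11$, and consider the two systems

$$x(t)=u^2(t-1)\Big[\frac2\alpha x^2(t-2)-\alpha\Big]\pm\frac{3u(t)+5u^2(t)}{2\alpha}\,x(t-2)x(t-3).\tag{8}$$

Their structure consists of the four monomials in (8) and is not hierarchical. Take $u(t)=0$ for odd $t$ and $u(2k)=v_k\in\{-1,1\}$. Initial values with $|x(-1)|<\alpha$ can be written as $x(-1)=\alpha\cos\omega$ and $x(0)=\zeta\sin\omega$, while $x(-2)$ has no effect. The double-angle formulas give

$$x(2k-1)=\alpha\cos(2^k\omega),\qquad x(2k)=(\pm1)^k\zeta\,\varepsilon_k\sin(2^k\omega),\tag{9}$$

where $\varepsilon_0=1$ and $\varepsilon_k=2^{v_k}\varepsilon_{k-1}$.

### 5.2 Result

**Property 6** For every envelope violating (3), the signs $v_k$ can be chosen so that:

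(i) both systems (8) satisfy (2) for Lebesgue-almost every initial condition with $|x(-1)|<\alpha$;

(ii) no estimator is consistent under both systems for almost every such initial condition.

*Proof:* See Appendix 7.7. ■

By Property 2, condition (3) is thus the exact threshold for this structure over bounded inputs, even if null sets of initial conditions are disregarded.

## 6 Conclusion

For hierarchical polynomial models with bounded signals, white Gaussian noise and a rich input, a single product of outputs raises the worst-case excitation requirement from at most logarithmic growth to condition (3). Once such a product is present, no estimator improves on the threshold reached by weighted bias correction. The following questions remain open:

- the exact threshold for each output-affine structure;
- the classification of non-hierarchical structures;
- the threshold when null sets of parameters are also disregarded.

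## 7 Appendix

### 7.1 *Proof of Property 1*

For $t\le N$, the value $x_\vartheta(t)$ is a polynomial in $\vartheta$ of degree at most $N+1$. Let $\mathcal D$ be the set of unit vectors of the form $\gamma(x_\vartheta-x)$, with $\gamma\in\mathbb R$.

A family of $s\ge m$ polynomials of degree at most $D$ in $m$ variables has at most $(CsD/m)^m$ sign patterns [15]. Apply this to the polynomials $\gamma(x_\vartheta(t)-x(t))-l/N$, for $t\le N$ and integers $|l|\le N$. It follows that $\mathcal D$ has a $1/N$-net in the maximum norm with $N^{O(1)}$ points. Gaussian tail bounds and the Borel–Cantelli lemma give

$$\sup_{v\in\mathcal D}|v^\top e|\le O(\sqrt{\log N})+\|e\|_1/N=O(\sqrt{\log N})\quad\text{w.p. 1}.$$

The vector $\delta=x_{\hat\vartheta_N}-x$ satisfies $\|\delta\|^2\le2\delta^\top e+1$, so $\|\delta\|=O(\sqrt{\log N})$.

Let $\Phi_{\rm o}$ and $\hat\Phi$ be the regressor matrices of $x$ and $x_{\hat\vartheta_N}$. As the structure is output-affine and $u$ is bounded, $\|\hat\Phi-\Phi_{\rm o}\|\le C\|\delta\|$. On the times $1,\dots,N$, we have $\Phi_{\rm o}(\hat\theta_N-\theta_{\rm o})=\delta-(\hat\Phi-\Phi_{\rm o})\hat\theta_N$. Therefore,

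$$\sqrt{\lambda_N}\,\|\hat\theta_N-\theta_{\rm o}\|\le C\|\delta\|\big(1+\|\theta_{\rm o}\|+\|\hat\theta_N-\theta_{\rm o}\|\big).$$

Since $\|\delta\|=o(\sqrt{\lambda_N})$, the claim follows.

### 7.2 *Proof of Property 2*

Write $A=A_N$, $\kappa=A^{3/4}$ and $W=\sum_tw_t=\sum_{m\le N}\rho_m/m\ge A$. Copson's inequality [3] states that

$$\sum_t\Big(\sum_{m\ge t}c_m/m\Big)^2\le4\sum_mc_m^2\qquad(c_m\ge0).\tag{10}$$

Hence $\sum_tw_t^2\le4A$.

Let $M(\tau)=\sum_tw_tT_\tau[\chi_t\chi_t^\top]$, evaluated on the noise-free trajectory. Then $\mathbb E\hat M(s)=M(\sigma^2-s)$. Each coefficient of the polynomial $\hat M(s)$ is a weighted sum of $n$-dependent variables with bounded variances, so its variance is $O(A)$. Chebyshev's inequality and the Borel–Cantelli lemma give, along the update times,

$$\sup_{0\le s\le\sigma^2+1}\|\hat M(s)-M(\sigma^2-s)\|=O(A^{2/3})=o(\kappa)\quad\text{w.p. 1}.\tag{11}$$

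Since $M(\tau)\succeq0$ for $\tau\ge0$, eventually $\hat s\ge\sigma^2$.

Put $v=[1\ \ {-\theta_{\rm o}^\top}]^\top$ and $r_t=v^\top\chi_t$. The polynomial $r_t$ vanishes on the trajectory, and its derivative in $x(t)$ is $1$. On the trajectory, for small $\eta>0$ and uniformly in $t$,

$$T_{-\eta}[r_t^2]=-\eta\|\nabla r_t\|^2+O(\eta^2)\le-\eta/2.$$

Take $\eta=4\kappa\|v\|^2/W$, which tends to zero. Then $v^\top M(-\eta)v\le-2\kappa\|v\|^2$, and (11) gives $\hat s\le\sigma^2+\eta$. Consequently,

$$\|\hat M(\hat s)-M(0)\|=O(W\eta)+o(\kappa)=O(\kappa).$$

The lower right block of $M(0)$ is $G=\sum_{m\le N}\rho_mm^{-2}R_m$, and its lower left block is $G\theta_{\rm o}$. By (2), $\lambda_{\min}(G)\ge cA-C$. The estimation error is therefore $O(A^{-1/4})$, which tends to zero by (3).

### 7.3 *Proof of Property 3(i) and (ii)*

Equation (6) splits into $q$ independent recursions, one for each residue class, with all lags divided by $q$. If $z'_S$ is the family for the reduced recursion, set $z_S(t)=z'_{\{s:\,t+qs\in S\}}(0)$. Parts (i) and (ii) carry over. So does (iii), because the set of windows is a Cartesian product. We may thus assume $q=1$, here and in Appendix 7.4.

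We use the shadowing construction near a transversal homoclinic orbit (see [17] for noninvertible maps). On $\ell^\infty(\mathbb Z)$, let $\mathcal F_a(z)$ be the left side of (6) minus its right side. Let $a^*_i=8$ and $a^*_k=0$ for $k\ne i$. At $a=a^*$, equation (6) reads

$$z(t)=8z(t-i)\big(1-z(t-j)\big).\tag{12}$$

*Step 1: a homoclinic solution.* Put $g(1)=\dots=g(i)=1$. For $s\le0$, solve

$$g(s)=\frac{g(s+i)}{8(1-g(s+i-j))}.$$

On sequences with values in $[0,1/4]$, the right side is a self-map with Lipschitz constant at most $1/6+2/9<1$. Its fixed point satisfies $0<g(s)\le g(s+i)/6$. Continue $g$ forward by (12). Then $g(t)\ge6$ for $i<t\le j$, and $g(t)=0$ for $t>j$.

The derivative $\mathcal L=D\mathcal F_{a^*}(g)$ is

$$\mathcal Lv(t)=v(t)-8(1-g(t-j))v(t-i)+8g(t-i)v(t-j).$$

It is a compact perturbation of the invertible operator $v\mapsto v-8v(\cdot-i)$, so it is invertible if it is injective. Let $\mathcal Lv=0$.

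- For $t>j+i$, we have $|v(t)|\ge8|v(t-i)|$. Boundedness forces $v(t)=0$ for $t>j$.
- The equations for $j<t\le j+i$ then give $v(1)=\dots=v(i)=0$.
- The equations for $t\le i$ give $\sup_{s\le0}|v(s)|\le\frac12\sup_{s\le0}|v(s)|$.

Thus $v$ vanishes for $t\le i$, and by the recursion it vanishes everywhere.

*Step 2: uniform invertibility.* For admissible $S$, put $G_S=\sum_{s\in S}g(\cdot-s)$. Let $\mathcal A=D\mathcal F_a(w)$, where $\|w-G_S\|\le\delta$ and $\|a-a^*\|\le\delta$. We claim that $\|\mathcal A^{-1}\|\le C$ once $\epsilon=\delta+1/L_0$ is small. This is clear for $S=\emptyset$.

Otherwise, take a partition of unity $\{\pi_s\}_{s\in S}$ that passes linearly from one function to the next over the middle third of each gap. Let $\mathcal L_s$ be the translate of $\mathcal L$ by $s$. Near the support of $\pi_s$, the sequence $G_S-g(\cdot-s)$ is exponentially small in $L_0$. Hence $\mathcal A\pi_s-\pi_s\mathcal L_s$ and $\mathcal L_s\pi_s-\pi_s\mathcal A$ have norm $O(\epsilon)$. At most two of the $\pi_s$ are nonzero near any instant, so

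$$\mathcal A\sum_s\pi_s\mathcal L_s^{-1}=I+O(\epsilon),$$

$$\|v\|\le2\sup_s\|\pi_sv\|\le2\|\mathcal L^{-1}\|\big(\|\mathcal Av\|+O(\epsilon)\|v\|\big).$$

The first relation gives surjectivity, and the second gives the bound.

*Step 3: exact solutions.* Uniformly in $S$, we have $\|\mathcal F_a(G_S)\|=O(\|a-a^*\|+e^{-cL_0})$. Fix $\delta$ small, and then take $L_0$ large and $a$ close to $a^*$. The map $w\mapsto w-D\mathcal F_a(G_S)^{-1}\mathcal F_a(w)$ is then a contraction of the ball of radius $\delta/2$ about $G_S$. Its fixed point is $z_S$, and uniqueness gives (i).

For (ii), choose a fixed $r_0$ such that $|G_S-G_{S'}|\le\delta/2$ within distance $r-r_0$ of $t$. Let $w=(z_S+z_{S'})/2$ there and $w=G_S$ elsewhere. Step 2 applies to $\mathcal A=D\mathcal F_a(w)$. Since $\mathcal F_a$ is quadratic, $v=z_S-z_{S'}$ satisfies $\mathcal Av=0$ within distance $r-r_0-n$ of $t$. With $p(s)=e^{-\gamma|s-t|}$,

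$$\|pv\|\le C\|\mathcal A(pv)\|\le Ce^{-\gamma r}+C\gamma\|pv\|.$$

A small fixed $\gamma$ gives (ii).

### 7.4 *Proof of Property 3(iii)*

The vector $a$ can be chosen in an open set, so take its entries algebraically independent over $\mathbb Q$. Let $F:\mathbb C^n\to\mathbb C^n$ be the polynomial map that advances a window of (6) by one step.

The set of all windows is mapped into itself by $F$. It also accumulates at $0$. Indeed, the windows of $z_{\{0\}}$ tend to $0$ as $t\to-\infty$, and they are nonzero because $z_{\{0\}}(1)\ne0$. It therefore suffices to apply the next lemma to the Zariski closure of this set. The use of conjugate eigenvalues in its proof follows an idea of Bernstein and Lunts for vector fields [1].

**Lemma 1** *An algebraic set $V\subset\mathbb C^n$ with $F(V)\subset V$ and positive dimension at $0$ equals $\mathbb C^n$.*

*Proof:* The case $n=1$ is trivial. Let $n\ge2$. Since $\gcd K=1$, we have $i<n$ and $|K|\ge2$.

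*Step 1: the eigenvalues.* Let $\mu_1,\dots,\mu_n$ be the roots of $p(\mu)=\mu^n-\sum_{k\in K}a_k\mu^{n-k}$. This polynomial is irreducible over $\mathbb Q(a)$, so the roots are distinct.

Their Galois group is doubly transitive. To see this, treat $a$ as a variable and consider the triples $(a,\mu,\mu')$ with $\mu\ne\mu'$ and $p(\mu)=p(\mu')=0$. The two equations are linear in $a$ and have the same coefficient of $a_n$. If they were dependent and solvable, they would coincide. This would give $(\mu/\mu')^k=1$ for all $k\in K$, and so $\mu=\mu'$. The triples thus form an affine bundle over a nonempty Zariski-open subset of $\mathbb C^2$. This variety is irreducible, which gives transitivity on ordered pairs of distinct roots.

The roots are also multiplicatively independent. Their relations span a Galois-invariant subspace of $\mathbb Q^n$. By double transitivity, a nonzero such subspace contains $(1,\dots,1)$ or all vectors with zero sum. In the first case, $a_n$ is a root of unity. In the second, all $\mu_l/\mu_1$ are roots of unity, so $\mathbb Q(a)$ has transcendence degree at most one. Both are impossible.

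*Step 2: formal coordinates.* Write $\mu^ts=(\mu_1^ts_1,\dots,\mu_n^ts_n)$. There is a unique formal series $H(s)=s_1+\dots+s_n+\text{higher terms}$ such that $z(t)=H(\mu^ts)$ solves (6). Indeed, for $|\nu|\ge2$ the coefficient of $s^\nu$ is obtained from lower ones by dividing by $p(\mu^\nu)\ne0$.

Put $W(s)=(H(\mu^{-1}s),\dots,H(\mu^{-n}s))$. Its linear part is an invertible Vandermonde matrix, and $F(W(s))=W(\mu s)$.

For nonempty $J\subset\{1,\dots,n\}$, let $\mathfrak p_J$ be the prime ideal of polynomials $P$ such that $P(W(s))=0$ when $s_l=0$ for all $l\notin J$. Its variety $V_J$ is irreducible, contains $0$, is $F$-invariant, and has dimension at least $|J|$. A Galois permutation $\pi$ of the roots extends to a field automorphism of $\mathbb C$. By uniqueness of $H$, this automorphism maps $\mathfrak p_J$ to $\mathfrak p_{\pi J}$. Thus $\dim V_{\pi J}=\dim V_J$.

Let $m$ be the least positive dimension at $0$ of an invariant algebraic set, and let $V$ attain it. Suppose that $m<n$. The series $P(W(s))$, for $P$ vanishing on $V$, generate an ideal $\mathcal I\subset\mathbb C[[s]]$ whose quotient ring has dimension $m$.

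The ideal $\mathcal I$ is preserved by $s\mapsto\mu s$, under which distinct monomials have distinct eigenvalues. By truncation and Krull's intersection theorem, $\mathcal I$ is generated by monomials. One of its minimal primes is therefore $(s_l:l\notin J)$ with $|J|=m$. Then $V_J\subset V$, and so $\dim V_J=m$.

*Step 3: reduction to a curve.* Suppose that $m\ge2$. Double transitivity gives a conjugate $J'\ne J$ that meets $J$. By minimality of $m$, we have $V_{J\cap J'}=V_J=V_{J'}$.

For $P\in\mathfrak p_J=\mathfrak p_{J'}$, differentiate $P(W(s))$ and set the variables outside $J\cap J'$ to zero. This shows that $\nabla P$ annihilates the independent vectors $\partial W/\partial s_l$, for $l\in J\cup J'$. The substitution embeds the function field of $V_{J\cap J'}$ in the fraction field of a power series ring. Hence the gradients have rank less than $n-m$ over that function field. The Jacobian criterion requires rank $n-m$, so $m=1$.

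*Step 4: there is no invariant curve.* Let $J=\{l\}$, and let $f_t$ be $H(\mu^ts)$ restricted to the variable $s_l$. The field $\mathbb C(f_{-1},\dots,f_{-n})$ has transcendence degree one. The substitution $s_l\mapsto\mu_ls_l$ maps it into itself by (6). It is onto, because $i<n$ allows (6) to be solved rationally for $f_{-n}$.

We obtain an automorphism of the associated smooth projective curve. It fixes the point $s_l=0$ with multiplier $\mu_l$, so it has infinite order. Pointed curves of positive genus have finite automorphism groups, so the curve is rational.

In a coordinate $w$ that linearizes the automorphism, $f_t=R(\mu_l^tw)$ for a nonconstant rational function $R$ with $R(0)=0$. It satisfies

$$R(w)=\sum_{k\in K}a_kR(\mu_l^{-k}w)-8R(\mu_l^{-i}w)R(\mu_l^{-j}w).$$

A finite pole $w_0$ would force a pole at some $\mu_l^{-k}w_0$, and hence infinitely many poles. So $R$ is a polynomial. The last term then has twice the degree of $R$, which is impossible. Therefore $m=n$. ■

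### 7.5 *Proof of Property 4*

By Property 3(ii), $|z_S(t)-\tilde z(t)|\le C\sum_se^{-c|t-s|}$. The sum runs over the elements of $S$ outside the block of $t$, or over all of $S$ if $t$ is in no block. The elements in block $k$ are at least $L_k/2$ from its ends. Summing over $t$ gives (i).

For (ii), take $\beta=1$. This is enough, since scaling replaces $R_N$ by $DR_ND$ for a diagonal $D\succeq I$. Replacing $z_S$ by $\tilde z$ changes $R_N$ by $O(\Delta)$.

Let $\Gamma_k$ be the contribution of the times $s_k+1,\dots,s_k+\ell$ to the Gram matrix of $\tilde z$, with $\Gamma_k=0$ for an empty block. As $s_k$ varies, each of the $\ell$ windows of $b$ is paired with every instant in a common interval of length $L_k-\ell+1$. The Gram matrix of these pairs is a principal submatrix of a Kronecker product. One factor is positive definite by the choice of $b$, and the other dominates $cL_kI$ by C1 and (7). Hence $\mathbb E\Gamma_k\succeq cI$. The $\Gamma_k$ are independent and bounded, so Chebyshev's inequality and the strong law give (ii).

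For (iii), let $b_s$ be $b(\cdot-s)$ restricted to the block, and put $L=L_k$ and $\gamma_{ss'}=b_s^\top b_{s'}/\sigma^2$. Relative to pure noise, the block has density

$$f_\beta=\frac12+\frac1{2L}\sum_s\exp\Big(\frac{\beta b_s^\top y}{\sigma^2}-\frac{\beta^2\gamma_{ss}}2\Big)\ge\frac12.$$

With $\mathbb E_0$ denoting expectation under pure noise,

$$\mathbb E_0\big(\sqrt{f_\beta}-\sqrt{f_{\beta'}}\big)^2\le\frac12\mathbb E_0(f_\beta-f_{\beta'})^2=\frac1{8L^2}\sum_{s,s'}\sum_{r\ge1}\frac{\gamma_{ss'}^r(\beta^r-\beta'^r)^2}{r!}.$$

Since $\sum_{s'}|\gamma_{ss'}|\le\|b\|_1^2/\sigma^2$, the right side is at most $C(\beta-\beta')^2/L$.

### 7.6 *Proof of Property 5*

With unit weights, the entries of $\hat G(\sigma^2)-R_N$ and $\hat f(\sigma^2)-R_N\theta_{\rm o}$ have mean zero and variance $O(N)$. With probability at least $0.9$, both norms are $O(\sqrt N)$. On this event $\|\hat G(\sigma^2)^{-1}\|\le2/\lambda$, which gives (i).

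For (ii), use $m=\lceil C_1\lambda\rceil$ blocks with $L=\lfloor N/(3m)\rfloor$, where $C_1$ is large. If the constant in $\lambda\le cN/\log N$ is small, then (7) holds and $\Delta\le1/N$. By Property 4(ii), the system generating $\beta z_S$ belongs to $\mathcal C(N,\lambda)$ with probability at least $7/8$.

Compare $\beta=1$ with $\beta'=1+\delta$, where $\delta=c\min\{1,\sqrt N/\lambda\}$. By Property 4(i) and (iii), the total variation distance between the data laws is at most

$$C\delta\sqrt{m/L}+C\Delta\le1/4.$$

The two parameter vectors differ by at least $4\delta$. Under one of the laws, the estimator thus has error at least $2\delta$ with probability at least $3/8$. Discarding the trajectories outside $\mathcal C(N,\lambda)$ leaves probability at least $1/4$.

### 7.7 *Proof of Property 6*

*Step 1: the input.* Put $r_k=\sum_{m\ge k}\rho_m/m^2$. Then $\sum_kr_k^2<\infty$ by (10). Moreover, $r_k\ge\rho_N/N$ for $k\le N$, and $1-1/k\le r_{k+1}/r_k\le1$.

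Set $v_0=1$. For $k\ge1$, set $v_k=1$ if $\varepsilon_{k-1}^2\le r_k$, and $v_k=-1$ otherwise. Eventually $\varepsilon_{k-1}^2/r_k$ stays in $(1/4,5]$, and both signs occur in every three consecutive steps. In particular, $\sum_k\varepsilon_k^4<\infty$ and (9) is bounded.

The matrix $R_N$ has two diagonal blocks. The first is a sum of outer products of $(1,\alpha^2\cos^2(2^k\omega))$. By ergodicity of angle doubling, it eventually dominates $cNI$ for almost every $\omega$. The second has smallest eigenvalue

$$\frac{\alpha^2\zeta^2}2\min_{v=\pm1}\ \sum_{1\le k\le N/2,\ v_k=v}\varepsilon_{k-1}^2\sin^2(2^k\omega).$$

The functions $\sin^2(2^k\omega)-1/2$ are bounded and orthogonal, so their averages along either subsequence tend to zero almost everywhere. Since $\varepsilon_{k-1}^2\ge c\rho_N/N$, part (i) follows.

For (ii), fix $\zeta$ and $x(-2)$, and let $\omega$ be uniform on $[0,2\pi)$. By Fubini's theorem, it suffices to show that the two systems have equivalent data laws.

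*Step 2: what the odd samples reveal.* Write $\omega=2\pi\sum_{j\ge1}2^{-j}\nu_j$ with independent fair bits $\nu_j$, and put $d_j=\nu_j+\nu_{j+1}\bmod2$. The bits $d_{k+1},\dots,d_{k+j}$ confine $x(2k-1)$ to an interval of length at most $\pi\alpha2^{-j}$.

Let $p_j$ be the pointwise infimum of the densities of $y(2k-1)$ compatible with these bits. Then $p_j$ increases to the true density, and

$$\int p_j\ge1-\frac{\pi\alpha2^{-j}}{\sigma\sqrt{2\pi}}\ge1-\frac{2^{-j}}8\qquad(j\ge0).$$

We use a decomposition of Kalikow type [7]. Draw an independent uniform $U_k$, take the first $j$ with $U_k\le\int p_j$, and sample $y(2k-1)$ from the density proportional to $p_j-p_{j-1}$, where $p_{-1}=0$. This produces the correct law. It reads only $d_{k+1},\dots,d_{k+J_k}$, where $J_k$ is the first $j$ with $U_k\le1-2^{-j}/8$. The $J_k$ are i.i.d. and independent of $\omega$, with $\mathbb P(J_k\ge j)=2^{-j}/4$ for $j\ge1$.

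Call $j$ *covered* if it lies in some $[k+1,k+J_k]$. Let $\mathcal G$ be generated by the auxiliary randomness and the covered $d_j$. The odd samples are $\mathcal G$-measurable. Join positions $j$ and $j+1$ whenever $j$ is covered. Given $\mathcal G$, the bits $\nu_j$ in each resulting cluster are known up to a common flip, and these flips are independent and fair.

If $m$ consecutive indices are covered, they can be split into consecutive segments covered by distinct intervals. For a segment of length $l$, the probabilities of being covered by each single interval sum to at most $2^{-l}/2$. Summing over the splittings bounds the probability of the event by

$$2^{-m}\sum_{r=1}^m\binom{m-1}{r-1}2^{-r}\le(3/4)^m.$$

The cluster $Q(j)$ containing $j$ therefore satisfies $\mathbb E|Q(j)|\le7$.

*Step 3: the even samples are equivalent to noise.* Put $\eta_j=\sum_{0\le k<j}2^{k-j}\varepsilon_k^2$, so that $\sum_j\eta_j^2\le\sum_k\varepsilon_k^4<\infty$. Summing over clusters,

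$$D=\sum_Q\Big(\sum_{j\in Q}\eta_j\Big)^2\le\sum_j|Q(j)|\,\eta_j^2<\infty\quad\text{w.p. 1}.$$

Condition on $\mathcal G$, and let $\Lambda_m$ be the likelihood ratio of $y(0),y(2),\dots,y(2m)$ with respect to pure noise. If $x'$ is a conditionally independent copy of $x$, then

$$\mathbb E_0\Lambda_m^2=\mathbb Ee^{Z},\qquad Z=\sigma^{-2}\sum_{k=0}^mx(2k)x'(2k).$$

Fix $x'$. Flipping every cluster changes the sign of $Z$, so $Z$ has mean zero. Flipping one cluster $Q$ changes $Z$ by at most $C\sum_{j\in Q}\eta_j$. The bounded differences inequality [12] states that $\mathbb Ee^{Z-\mathbb EZ}\le\exp(\sum_Qc_Q^2/8)$, where $c_Q$ bounds the effect of the $Q$-th independent variable. Hence $\sup_m\mathbb E_0\Lambda_m^2\le e^{CD}$.

The martingale $\Lambda_m$ thus converges to a density of mean one. Since $x$ is bounded, changing finitely many observations multiplies $\Lambda_m$ by a factor bounded away from zero and infinity, uniformly in $m$. The vanishing of the limit is therefore a tail event, and it has probability zero.

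Given $\mathcal G$, the law of the even samples is thus equivalent to pure noise under either system. The law of $\mathcal G$ and of the remaining observations is the same for both systems. The two data laws are therefore equivalent, which proves (ii).
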